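# Near-Linear Coresets for Robust Regression at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an $n\times d$ regression problem can be compressed when the square loss is replaced by a robust one. For bounded losses such as Tukey's, known coresets either have size quadratic in $d$ or are only valid on a bounded range of queries. Indeed, the existing theory of near-linear sparsifiers for general losses requires the loss to grow polynomially, and it pays for the ratio between the largest and smallest objective values that it preserves.

We remove both restrictions. Every matrix has a weighted subset of $O(d\varepsilon^{-2}\log(d/\varepsilon)\log n)$ rows that preserves the objective within $1\pm\varepsilon$ for all queries, simultaneously for all losses that are concave in the squared residual. This includes the Huber, Tukey, Cauchy and Welsch losses with every choice of threshold. A subset of essentially this size can be found in $\tilde O(\mathrm{nnz}(A)+d^\omega)$ time. We also prove a lower bound of $\Omega(d\varepsilon^{-2}\log n)$ for each of these four losses when $n\ge d^3$ and $\varepsilon\ge d^{-1/2}$. In that regime, the optimal size is therefore determined up to one factor of $\log d$.

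## 1 Introduction

Large datasets contain corrupted records, and a single one can move a least-squares fit arbitrarily far. The usual remedy is to minimize $\sum_i f(\langle a_i,x\rangle-y_i)$ for a loss $f$ that grows more slowly than the square. Huber's loss becomes linear beyond a threshold, while Tukey's becomes constant and so ignores gross outliers altogether. Such objectives are typically minimized by solving many reweighted least-squares problems, and the process is repeated for several thresholds. With $n$ rows in $d\ll n$ dimensions, one would much rather do this on a small weighted subset of the rows, known as a *coreset*.

For least squares, about $d$ rows suffice [3]. The situation for robust losses is less satisfactory, and two approaches are available. Sensitivity sampling applies to very general losses, but it yields about $d^2$ rows [5, 15]. The chaining method of Jambulapati, Lee, Liu and Sidford [11] achieves a size near-linear in $d$. However, it needs a polynomial lower bound on the growth of $f$, which the most robust losses violate. Its general guarantee also covers only those queries whose cost lies in a prescribed range $[s_{\min},s_{\max}]$, and the size grows with $\log(s_{\max}/s_{\min})$.

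**Our contributions.** Both difficulties come from the same place. Under a bounded loss, a query of small cost may have a few enormous residuals, so the cheap queries do not lie in any bounded region that we could discretize. This leaves the following question: *do bounded losses admit coresets of size $d\cdot\mathrm{poly}(\log n,1/\varepsilon)$, with no assumption on the scale of the data or of the query?*

We answer it positively, with an algorithm that does not even need to know the loss. Specifically:

- We show that a single coreset of size $O(d\varepsilon^{-2}\log(d/\varepsilon)\log n)$ works for all queries and all losses that are concave in the squared residual. At the price of replacing $\log(d/\varepsilon)$ by $\log(d\log n/\varepsilon)$, it can be computed in $\tilde O(\mathrm{nnz}(A)+d^\omega)$ time (Theorem 3.4).
- We prove that the Huber, Tukey, Cauchy and Welsch losses each require $\Omega(\min(d/\varepsilon^2,d^2)\log n)$ rows when $n\ge d^3$ (Theorem 5.2).
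- We extend the upper bound, with a worse dependence on $\varepsilon$ and $\log n$, to all even monotone losses for which $f(z)/z^2$ is nonincreasing in $|z|$ (Corollary 7.1).

## 2 Preliminaries and Related Work

### 2.1 On Robust Losses

Let $A\in\mathbb R^{n\times d}$ have nonzero rows $a_1,\dots,a_n$, where $n\ge3$, and let $0<\varepsilon\le1/2$. A *loss* is an even function $f:\mathbb R\to[0,\infty)$ with $f(0)=0$. For weights $w\in\mathbb R^n_{\ge0}$, put
$$\mathrm{cost}_f(w,x)=\sum_i w_if(\langle a_i,x\rangle),$$
and write $\mathrm{cost}_f(x)$ when all weights are $1$.

**Definition 2.1.** The vector $w$ is an *$\varepsilon$-coreset* for $f$ if $|\mathrm{cost}_f(w,x)-\mathrm{cost}_f(x)|\le\varepsilon\,\mathrm{cost}_f(x)$ for every $x\in\mathbb R^d$. Its *size* is its number of nonzero entries.

Labels are handled by appending them to $A$ as an additional column.

We call a loss *robust* if $f(z)=\gamma(z^2)$ for a concave, nondecreasing $\gamma$ on $[0,\infty)$. This is the standard condition behind iteratively reweighted least squares [9]. It holds for Huber's loss, Tukey's biweight $1-\max(0,1-z^2)^3$, the Cauchy loss $\ln(1+z^2)$, the Welsch loss $1-e^{-z^2}$, the powers $|z|^p$ with $0<p\le2$, and the indicator of $z\neq0$. It is preserved when the argument is rescaled. The central example for us is the truncated square
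$$\varphi(z)=\min(1,z^2),$$
which is $2$-Lipschitz.

Running times count arithmetic operations. We write $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$ and $\omega>2$ for an exponent of matrix multiplication. The notation $\tilde O$ hides powers of $\log n$, and $C,C_0,C_1,\dots$ are absolute constants.

### 2.2 Other Coreset Constructions

Homogeneous losses are well understood. For $|z|^p$ with $0<p\le2$, size near-linear in $d$ follows from work of Talagrand [19, 20] and Schechtman and Zvavitch [18]; see Cohen and Peng [8] for algorithms. Size linear in $d$ is known for $p=2$ [3] and, recently, for $p=1$ [17]. The indicator loss is covered by Quanrud's matroid sparsifiers [16].

For inhomogeneous losses, Clarkson and Woodruff [6] gave sketching and sampling methods for M-estimators. Clarkson, Wang and Woodruff [5] reduced Tukey regression to $\mathrm{poly}(d\log n/\varepsilon)$ rows. Musco, Musco, Woodruff and Yasuda [15] bounded the total sensitivity of losses with at most quadratic growth by $O(d\log n)$. Up to factors $\mathrm{poly}(\log n,1/\varepsilon)$, this gives coresets of size $d^2$, which they improved to $d^{4-2\sqrt2}$ for Huber's loss.

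The closest work is [11]. Under a Lipschitz-type condition and polynomial lower growth, it obtains size
$$O\!\left(\frac d{\varepsilon^2}\,\log\frac{d\,s_{\max}}{\varepsilon\,s_{\min}}\cdot\log^3\!\Big(\frac d\varepsilon\log\frac{2s_{\max}}{s_{\min}}\Big)\right)$$
for queries with cost in $[s_{\min},s_{\max}]$. For Huber-type losses, a range polynomial in $n$ is enough to handle all queries. For Tukey's loss, the method gives size $d^{1+o(1)}$ when the rows and queries are polynomially bounded. That work also allows asymmetric losses and a different loss on every row, which we do not. Section 5 shows that with row-dependent losses, the dependence on the range cannot be removed.

Several of our ingredients have precedents. Repeated random halving is used in [19] and, after setting aside a protective set of edges, by Koutis and Xu [13]. Comparing rows against a uniform sample is due to Cohen et al. [7], and random subsets are used to locate influential rows in [5, 15]. Khanna, Putterman and Sudan [12] count light codewords by observing that they are sparse on one of many spanning sets. Our main new ingredient is Proposition 4.3, which controls sparse unbounded perturbations and dense small ones together.

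### 2.3 Random Signs

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use three standard results.

**Fact 2.2** (Theorem 4.12 in [14]). If $T\subset\mathbb R^N$ is bounded and each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_{t\in T}|\sum_i\sigma_i\psi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\sigma_it_i|$.

**Fact 2.3** (from Theorem 6.10 in [4]). If $\|t\|_2^2\le K$ for all $t\in T$, then $S=\sup_{t\in T}|\sum_i\sigma_it_i|$ satisfies $\Pr[S>\mathbb ES+u]\le e^{-u^2/(8K)}$ for all $u>0$.

**Fact 2.4** (from Corollary 3.3 and Lemma 4.3 in [21]). For symmetric $b\times b$ matrices $X_i$, we have $\mathbb E\operatorname{tr}\exp\big(\sum_i\sigma_iX_i-\frac12\sum_iX_i^2\big)\le b$.

We need the last one in the following form.

**Lemma 2.5.** Let $v_i\in\mathbb R^b$ have norm at most $1$, let $\lambda_i\in[0,1]$, and let $\eta>0$. There is a random variable $Z\ge0$ with $\mathbb Ee^Z\le3b$ such that, for all $y$,
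$$\Big|\sum_i\sigma_i\lambda_i\langle v_i,y\rangle^2\Big|\le\eta\sum_i\langle v_i,y\rangle^2+\frac{Z}{2\eta}\|y\|^2 .$$

*Proof.* Put $X_i=2\eta\lambda_iv_iv_i^\top$, so that $\frac12X_i^2\preceq2\eta^2v_iv_i^\top$. Let $Z$ be the maximum of $0$ and the top eigenvalues of the two matrices $\pm\sum_i\sigma_iX_i-\frac12\sum_iX_i^2$. Fact 2.4 gives $\mathbb Ee^Z\le2b+1$. Evaluate both quadratic forms at $y$ and divide by $2\eta$. ∎

## 3 Universal Coresets

**Technical Preview.** It is enough to compress the truncated square, provided that we do so for all queries. To this end, we draw a uniform sample of $O(d)$ rows. This sample is far too crude to be a coreset. It does, however, express most other rows as linear combinations with small coefficients, and on average it carries only an $O(d/n)$ fraction of the cost of any query.

The residuals on the sample thus form a short description of most other residuals. We show that the description is short enough for a random half of those rows to be discarded. Repeating this step gives the coreset.

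**Formal Results.** We begin with the reduction to a single loss, which is the usual representation of a concave function as a mixture of truncations.

**Fact 3.1.** An $\varepsilon$-coreset for $\varphi$ is an $\varepsilon$-coreset for every robust loss.

*Proof.* Fix $x$ and $f(z)=\gamma(z^2)$. Let $t_1<\dots<t_r$ be the nonzero values of $\langle a_i,x\rangle^2$, and let $t_0=0$. Let $\beta_j$ be the slope of the chord of $\gamma$ over $[t_{j-1},t_j]$, and let $\beta_{r+1}=0$. These slopes are nonincreasing, and $\gamma(s)=\sum_j(\beta_j-\beta_{j+1})\min(s,t_j)$ for $s\in\{t_0,\dots,t_r\}$. Hence, for every $w$,
$$\mathrm{cost}_f(w,x)=\sum_j(\beta_j-\beta_{j+1})\,t_j\,\mathrm{cost}_\varphi\big(w,x/\sqrt{t_j}\big).$$
The coefficients are nonnegative and do not depend on $w$. ∎

Let $X$ be a set of row indices. A *panel* from $X$ is a $b\times d$ matrix $B$, with $b=48d$, whose rows are drawn independently and uniformly from the rows in $X$. Define
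$$\tau_B(a)=\min\{\|c\|^2:B^\top c=a\},$$
with value $\infty$ if no such $c$ exists. A row $i\in X$ is *safe* if $\Pr_B[\tau_B(a_i)\le1]\ge1/4$.

**Lemma 3.2.** At least three quarters of the rows of $X$ satisfy $\Pr_B[\tau_B(a_i)\le1/2]\ge3/4$. In particular, these rows are safe.

*Proof.* We argue as in [7]. Append to $B$ one more uniform row $a$. Its leverage score in the resulting matrix is $\tau_B(a)/(1+\tau_B(a))$, read as $1$ when $\tau_B(a)=\infty$. The $b+1$ leverage scores are identically distributed and sum to at most $d$. Therefore $\Pr[\tau_B(a)>1/2]\le3d/(b+1)<1/16$. Markov's inequality over the choice of $a$ finishes the proof. ∎

The next lemma is the heart of the analysis. It says that safe rows can be deleted or doubled at random.

**Lemma 3.3** (Proof in Section 4.3). Let $|X|=N\ge48d$, let $R\subseteq X$ consist of safe rows, and let $L\ge\ln N$. With probability at least $1-e^{-L}$, every $x\in\mathbb R^d$ satisfies
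$$\Big|\sum_{i\in R}\sigma_i\varphi(\langle a_i,x\rangle)\Big|\le C_1\sqrt{\frac{dL}{N}}\;\sum_{i\in X}\varphi(\langle a_i,x\rangle).$$

Algorithm 1 applies this separately to each class of equally weighted rows. It uses a *test* of a row $a$ against a panel $B$, which must accept if $\tau_B(a)\le1/2$ and reject if $\tau_B(a)>1$.

> **Algorithm 1: Universal-Coreset$(A,\varepsilon)$**
>
> 1. Set $m=\lceil Cd\varepsilon^{-2}\ln(d\ln n/\varepsilon)\rceil$, $N=n$, and $w_i=1$ for all $i$.
> 2. While $N>m$:
>    - (a) Partition the rows of nonzero weight into classes of equal weight.
>    - (b) For each class $X$ with $|X|>N/4$, draw $\lceil C\ln n\rceil$ panels from $X$. Mark the rows of $X$ that are accepted against at least half of them.
>    - (c) For each marked row, draw a fresh sign and set $w_i\leftarrow(1+\sigma_i)w_i$.
>    - (d) Clear the marks and set $N\leftarrow7N/8$.
> 3. Output $w$.

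**Theorem 3.4** (Proof in Section 7.1). For every $A$ there is a weight vector of size $O(d\varepsilon^{-2}\log(d/\varepsilon)\log n)$ that is an $\varepsilon$-coreset for all robust losses simultaneously. With probability at least $0.9$, Algorithm 1 outputs such a coreset of size $O(d\varepsilon^{-2}\log(d\log n/\varepsilon)\log n)$. It runs in time $\tilde O(\mathrm{nnz}(A)+d^\omega)$.

## 4 Removing the Dependence on Scale

**Overview of the Approach.** We now prove Lemma 3.3. If $a_i=B^\top c_i$, then $\langle a_i,x\rangle=\langle c_i,y\rangle$ for $y=Bx$, so we can use $y$ as the query. It has a few large coordinates, about whose size we know nothing, and the rest has small Euclidean norm.

We cannot round the large coordinates themselves. Instead, we clip and round the residuals that they produce. The result is a *template*, a vector on a bounded grid. There are few templates, and all variation around a given template comes from a small Euclidean ball.

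In Sections 4.1 and 4.2, fix integers $N\ge3$ and $b\le N$, vectors $c_1,\dots,c_N\in\mathbb R^b$ of norm at most $1$, and numbers $\lambda_i\in[0,1]$. Write
$$P(y)=\sum_{i=1}^N\varphi(\langle c_i,y\rangle),\qquad Q(y)=\sum_{j=1}^b\varphi(y_j).$$

### 4.1 Rounding to a Template

**Lemma 4.1.** For every integer $1\le k\le b$ there is a set $G_k\subset[-2,2]^N$, with $|G_k|\le N^{37k}$, that has the following property. Whenever $Q(y)\le k$, there are $g\in G_k$ and $r\in\mathbb R^b$ with $\|r\|^2\le k$ such that, for all $i$,
$$|\langle c_i,r\rangle|\le\tfrac14\qquad\text{and}\qquad\big|\varphi(\langle c_i,y\rangle)-\varphi(g_i+\langle c_i,r\rangle)\big|\le\tfrac2N .$$

*Proof.* Write $y=u+v$, where $u$ keeps the coordinates with $|y_j|>1$. Then $u$ has at most $k$ nonzero entries and $\|v\|^2\le k$.

We first approximate $v$ by perceptron updates, as in Zhang's covering argument [22]. Start from $r=v$. While some $i$ has $|\langle c_i,r\rangle|>1/4$, subtract $\operatorname{sign}(\langle c_i,r\rangle)\,c_i/4$ from $r$. Each update decreases $\|r\|^2$ by at least $\frac18-\frac1{16}=\frac1{16}$, so there are at most $16k$ updates. The final $r$ has $\|r\|^2\le k$ and $|\langle c_i,r\rangle|\le1/4$ for all $i$. The vector $v_0=v-r$ takes at most $(2N+1)^{16k}$ values.

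Next, put $\zeta_i=\langle c_i,u+v_0\rangle$, so that $\langle c_i,y\rangle=\zeta_i+\langle c_i,r\rangle$. Obtain $g_i$ by clipping $\zeta_i$ to $[-2,2]$ and rounding down to a multiple of $1/N$. If $|\zeta_i|\le2$, the claimed error bound follows since $\varphi$ is $2$-Lipschitz. Otherwise both arguments of $\varphi$ have absolute value at least $7/4$, and the error is zero.

It remains to count the vectors $g$. Fix $v_0$ and a set of $k$ coordinates containing the support of $u$; there are at most $N^k$ such sets. Then $g$ is determined by the outcomes of the $4N^2$ comparisons $\zeta_i\ge h/N$, for integers $-2N<h\le2N$. Each comparison is an affine inequality in $u\in\mathbb R^k$, and $M$ such inequalities have at most $\sum_{j\le k}\binom Mj\le(M+1)^k$ joint outcomes. Thus
$$|G_k|\le\big(N\,(2N+1)^{16}\,(4N^2+1)\big)^k\le N^{37k}.\qquad∎$$

### 4.2 From One Template to All Queries

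For a template $g$ and integers $k,K\ge1$, let $D$ be the set of $r\in\mathbb R^b$ satisfying
$$\|r\|^2\le k,\qquad\max_i|\langle c_i,r\rangle|\le\tfrac14,\qquad\sum_i\varphi(g_i+\langle c_i,r\rangle)\le K.$$
Define
$$S(g,k,K)=\sup_{r\in D}\Big|\sum_i\sigma_i\lambda_i\varphi(g_i+\langle c_i,r\rangle)\Big|,$$
with value $0$ if $D$ is empty.

**Lemma 4.2.** $\mathbb E\,S(g,k,K)\le C_2\sqrt{kK\ln N}$.

*Proof.* Assume $D\neq\emptyset$, and let $H=\{i:|g_i|>1/2\}$. We bound the sums over $H$ and its complement separately.

For $r\in D$ and $i\in H$ we have $\varphi(g_i+\langle c_i,r\rangle)\ge1/16$, so $|H|\le16K$. Apply Fact 2.2 to $\psi_i(s)=\lambda_i(\varphi(g_i+s)-\varphi(g_i))/2$. The expected supremum of the sum over $H$ is then at most
$$\mathbb E\Big|\sum_{i\in H}\sigma_i\lambda_i\varphi(g_i)\Big|+4\sqrt k\;\mathbb E\Big\|\sum_{i\in H}\sigma_ic_i\Big\|\le\sqrt{|H|}+4\sqrt{k|H|}\le20\sqrt{kK}.$$

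For $i\notin H$ the argument of $\varphi$ stays in $[-3/4,3/4]$, where $\varphi$ is a square. Put $v_i=(c_i,g_i)/2\in\mathbb R^{b+1}$ and $\hat r=2(r,1)$. Then $\|v_i\|\le1$, $\|\hat r\|^2\le8k$, and $\varphi(g_i+\langle c_i,r\rangle)=\langle v_i,\hat r\rangle^2$. By Lemma 2.5 and Jensen's inequality, the expected supremum of this part is at most $\eta K+4k\ln(3N+3)/\eta$ for every $\eta>0$. The best $\eta$ gives $4\sqrt{kK\ln(3N+3)}$. ∎

A union bound over templates now yields an inequality in which no scale appears.

**Proposition 4.3.** Let $0<\eta\le1$ and $L\ge\ln N$. With probability at least $1-e^{-L}$, every $y\in\mathbb R^b$ satisfies
$$\Big|\sum_i\sigma_i\lambda_i\varphi(\langle c_i,y\rangle)\Big|\le\eta\,P(y)+\frac{C_0L}{\eta}\,Q(y).$$

*Proof.* Suppose first that $Q(y)<1$. Then $\|y\|^2=Q(y)$ and $|\langle c_i,y\rangle|<1$ for all $i$, so nothing is truncated. Lemma 2.5 gives the claim for all such $y$ as soon as $Z\le\ln(6b)+L$, a quantity that is at most $4L$. By Markov's inequality, this fails with probability at most $e^{-L}/2$.

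For the remaining queries, note that $\varphi^2\le\varphi$. The coefficient vectors in the definition of $S(g,k,K)$ therefore have squared norm at most $K$. By Lemma 4.2 and Fact 2.3,
$$S(g,k,K)\le C_3\sqrt{kKL},\qquad C_3=C_2+20,\tag{1}$$
except with probability $e^{-50kL}$. Hence (1) holds for all $k\le b$, $K\le N+2$ and $g\in G_k$, except with probability at most $\sum_{k\ge1}N^{37k+2}e^{-50kL}\le e^{-L}/2$.

Assume that it does, and let $Q(y)\ge1$. Take $k=\lceil Q(y)\rceil\le2Q(y)$ and $K=\lceil P(y)\rceil+2$, and let $g,r$ be given by Lemma 4.1. The rounding errors total at most $2$, so $r\in D$. The sum in the statement is therefore at most
$$2+C_3\sqrt{kKL}\le2+\eta K+\frac{C_3^2kL}{4\eta}\le\eta P(y)+5+\frac{C_3^2L}{2\eta}Q(y).$$
Since $LQ(y)/\eta\ge1$, the constant $5$ is absorbed into the last term. ∎

### 4.3 Averaging over Panels

A single panel may fail to express some safe rows, and it may be expensive for some queries. Averaging over panels deals with both problems.

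*Proof of Lemma 3.3.* Let $\eta=\sqrt{dL/N}$. We may assume $\eta\le1$, as the claim is otherwise trivial for $C_1\ge1$. Write $\varphi_i=\varphi(\langle a_i,x\rangle)$ and $F=\sum_{i\in X}\varphi_i$.

Let $M=N^2$. We claim that there are panels $B_1,\dots,B_M$ with two properties:

1. For every $i\in R$, the fraction $p_i$ of panels with $\tau_{B_\ell}(a_i)\le1$ is at least $1/8$.
2. Every index in $X$ is drawn at most $2bM/N$ times in total.

Indeed, for independent random panels, the Hoeffding and Chernoff bounds show that these properties fail with probability at most $Ne^{-M/32}+Ne^{-bN/3}<1$. Fix such a family before drawing the signs.

Let $R_\ell=\{i\in R:\tau_{B_\ell}(a_i)\le1\}$ and $\lambda_i=1/(8p_i)\le1$. For $i\in R_\ell$, write $a_i=B_\ell^\top c_i$ with $\|c_i\|\le1$. Pad this list with zero vectors to length $N$, and apply Proposition 4.3 with $3L$ in place of $L$. With probability at least $1-Me^{-3L}\ge1-e^{-L}$, for all $\ell$ and $x$,
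$$\Big|\sum_{i\in R_\ell}\sigma_i\lambda_i\varphi_i\Big|\le\eta F+\frac{3C_0L}{\eta}\,Q(B_\ell x).$$
By the choice of $\lambda_i$, we have $\sum_{i\in R}\sigma_i\varphi_i=\frac8M\sum_\ell\sum_{i\in R_\ell}\sigma_i\lambda_i\varphi_i$. By the second property, $\frac1M\sum_\ell Q(B_\ell x)\le2bF/N$. Thus
$$\Big|\sum_{i\in R}\sigma_i\varphi_i\Big|\le8\Big(\eta+\frac{6C_0bL}{\eta N}\Big)F=8(1+288C_0)\,\eta F.\qquad∎$$

## 5 The Limits of Compression

One may wonder whether the factor $\log n$ in Theorem 3.4 is an artifact of the weight classes, since least squares does not need it. For Tukey's loss, it is known that the total sensitivity can be $\Omega(d\log(n/d))$ [15]. We show that the logarithm multiplies the full $d/\varepsilon^2$, and that this happens even for Huber's loss.

Our instance stacks complete graphs at different scales. We therefore need a version of the $\Omega(d/\varepsilon^2)$ bound for cut sparsifiers [2] that tolerates contributions from the other scales.

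**Lemma 5.1** (Proof in Section 7.2). Let $d\ge2$, and let $U$ be nonnegative weights on the edges of $K_d$ that preserve the size of every cut within $1\pm\varepsilon$. Any edge set of $U$-weight at least $\frac13\binom d2$ has $\Omega(\min(d/\varepsilon^2,d^2))$ edges.

**Theorem 5.2.** Let $f$ be a loss with $f(1)>0$ and $f(z)\le\kappa f(1)\min(z^2,|z|)$ for all $z$. For $d\ge2$ and $n\ge d^3$, there is a matrix with $d$ columns and at most $n$ rows for which every $\varepsilon$-coreset for $f$ has size $\Omega_\kappa(\min(d/\varepsilon^2,d^2)\log n)$.

The Huber, Tukey, Cauchy and Welsch losses all satisfy the hypothesis with a constant $\kappa$.

*Proof.* Normalize so that $f(1)=1$. Let $\rho=\lceil40\kappa\rceil+1$ and $J=\lfloor\log_{\rho^3}(n/d^2)\rfloor$. For each level $j=0,\dots,J$ and each edge $\{u,v\}$ of $K_d$, include $\rho^{3j}$ copies of the row $\rho^{-2j}(e_u-e_v)$. There are at most $d^2\rho^{3J}\le n$ rows, and $J+1\ge\ln n/(9\ln\rho)$.

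Given a coreset, let $W_j(e)$ be the total weight on the level-$j$ copies of edge $e$, divided by $\rho^{3j}$. For a level $\ell$, define
$$\theta_{j\ell}=\rho^{3(j-\ell)}f(\rho^{2(\ell-j)}).$$
Then $\theta_{\ell\ell}=1$ and $\theta_{j\ell}\le\kappa\rho^{-|j-\ell|}$. It follows that $\Theta_\ell=\sum_j\theta_{j\ell}$ lies in $[1,1.05]$.

Consider the query $x=\rho^{2\ell}\mathbf 1_S$ for $S\subseteq\{1,\dots,d\}$. Its true cost is $\rho^{3\ell}\Theta_\ell$ times the number of edges leaving $S$. Its coreset cost is $\rho^{3\ell}\Theta_\ell$ times the weight of these edges under
$$U_\ell=\Theta_\ell^{-1}\sum_j\theta_{j\ell}W_j .$$
Thus $U_\ell$ preserves every cut within $1\pm\varepsilon$.

Let a bar denote the average over edges. Summing the singleton cuts gives $\frac12\le\overline{U_\ell}\le\frac32$. The upper bound implies $\overline{W_\ell}\le2$ at every level. The lower bound then implies $\overline{W_\ell}\ge\frac12-2\cdot0.05=0.4$. Consequently, the support of $W_\ell$ has $U_\ell$-weight at least $\frac{0.4}{1.05}\binom d2\ge\frac13\binom d2$. By Lemma 5.1, the coreset keeps $\Omega(\min(d/\varepsilon^2,d^2))$ rows from each of the $J+1$ levels. ∎

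The same instance explains why we use a common loss for all rows. Take $d=2$, let $f$ be Huber's loss, and merge the copies at level $j$ into one row with loss $\rho^{3j}f$. This gives arbitrarily many rows, none of which can be dropped if all queries are to be preserved.

## 6 Conclusion

We showed that robust regression admits coresets of size near-linear in the dimension, with no lower bound on the growth of the loss and no restriction on the scale of the queries. One coreset serves all robust losses, so the loss and its threshold may be chosen after the data has been compressed. For the standard M-estimators, the size is optimal up to a factor $O(\log d)$ whenever $n\ge d^3$ and $\varepsilon\ge d^{-1/2}$.

We do not know whether this last logarithm can be removed. The linear-size results for the square and absolute losses [3, 17] suggest trying correlated signs. It also remains to determine the right dependence on $\varepsilon$ for the larger class of losses in Corollary 7.1.

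## 7 Proofs and Extensions

### 7.1 Proof of Theorem 3.4

By Fact 3.1 it suffices to treat $\varphi$. We assume $n>m$, as otherwise all rows are kept.

**Implementing the test.** For a panel $B$, let $G=B^\top B$. A matrix $G^-$ with $GG^-G=G$ can be computed in $O(d^\omega)$ operations [10]. A vector $a$ lies in the row space of $B$ exactly when $(I-GG^-)a=0$. In that case $BG^-a$ is the minimum-norm solution of $B^\top c=a$, so $\tau_B(a)=\|BG^-a\|^2$.

Premultiply $I-GG^-$ and $BG^-$ by scaled random sign matrices with $O(\log n)$ rows. With probability $1-n^{-C'}$, for any desired constant $C'$, this preserves both squared norms within $1\pm1/4$ for all rows [1]. Accept when the first estimate is zero and the second is at most $2/3$. After $\tilde O(d^\omega)$ preprocessing, a test costs $O(\mathrm{nnz}(a)\log n)$ operations.

There are $T=O(\log n)$ rounds. At the start of round $t=0,\dots,T-1$ the nonzero weights lie in $\{1,2,4,\dots,2^t\}$, so there are at most $T$ classes. Each class uses $O(\log n)$ panels, which gives the stated running time.

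**Good steps.** Let $N_t=(7/8)^tn$, $\Lambda=\ln(100T^2)$ and $L_t=\ln N_t+\Lambda$. We maintain the invariant that every class has at most $N_t$ rows at the start of round $t$. A processed class $X$ has $|X|>N_t/4>m/4\ge48d$. Call its step *good* if:

1. all marked rows are safe, and at least $3|X|/4$ rows are marked;
2. at most $5N_t/8$ rows are doubled; and
3. the conclusion of Lemma 3.3 holds for the marked rows with $L=L_t$.

For $C$ large enough, each condition fails with probability at most $e^{-\Lambda}$, given the first condition in the case of the third. For the first, apply Lemma 3.2 and Hoeffding's inequality to the tests. For the second, Hoeffding's inequality gives $e^{-N_t/32}\le e^{-m/32}$. The third is Lemma 3.3, since the signs are drawn after the marks.

If all steps of a round are good, each class retains at most $N_t/4$ rows and receives at most $5N_t/8$ from the class below. This restores the invariant. There are at most $T^2$ steps, so all are good with probability at least $0.97$. The output then has at most $T+1$ classes of at most $m$ rows each, as claimed.

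**Accuracy.** Multiply the third condition by the weight of its class and sum over classes. This shows that round $t$ changes $\mathrm{cost}_\varphi(w,x)$, for every $x$, by a factor within $1\pm\varepsilon_t$, where $\varepsilon_t=2C_1\sqrt{dL_t/N_t}$. We have $N_{T-1-s}\ge m(8/7)^s$, and $(\ln N+\Lambda)/N$ is decreasing for $N\ge3$. Therefore
$$\sum_t\varepsilon_t\le2C_1\sum_{s\ge0}\sqrt{\frac{d(\ln m+s+\Lambda)}{m}}\Big(\frac78\Big)^{s/2}=O\Bigg(\sqrt{\frac{d(\ln m+\Lambda)}m}\Bigg)\le\frac\varepsilon2$$
for $C$ large enough. The product of all factors lies in $[1-\varepsilon/2,\,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$.

**The existence bound.** Run the same process with $m=\lceil Cd\varepsilon^{-2}\ln(d/\varepsilon)\rceil$ and $\Lambda=1$, marking exactly the safe rows. Each step is good with probability at least $1-e^{-m/32}-e^{-1}>0$, so we may choose a good outcome every time. The bounds on size and accuracy follow as above. ∎

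### 7.2 Proof of Lemma 5.1

Let $E$ be the symmetric matrix with zero diagonal and off-diagonal entries $U_{uv}-1$. The singleton cuts give $|\mathbf 1^\top E\mathbf 1|\le\varepsilon d^2$. For $s\in\{\pm1\}^d$ with $S=\{u:s_u=1\}$,
$$|s^\top Es|=\Big|\mathbf 1^\top E\mathbf 1-4\sum_{u\in S,\,v\notin S}E_{uv}\Big|\le2\varepsilon d^2 .$$
The polynomial $s^\top Es$ is multilinear, so this bound extends to $[-1,1]^d$. By polarization, $|s^\top Et|\le4\varepsilon d^2$ for all sign vectors $s,t$, that is, $\|Et\|_1\le4\varepsilon d^2$. Average over $t$ and use Khintchine's inequality $\mathbb E|\langle v,t\rangle|\ge\|v\|/\sqrt3$. The rows $E_u$ of $E$ then satisfy $\sum_u\|E_u\|\le7\varepsilon d^2$.

Let $H$ be the edge set in the statement, let $h_u$ be the degree of $u$ in $H$, and put $h=48|H|/d$. At most $d/24$ vertices have $h_u>h$, and each has weighted degree at most $2d$. At any other vertex, Cauchy–Schwarz bounds the weight of the incident edges of $H$ by $h_u+\sqrt h\,\|E_u\|$. Summing over vertices,
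$$\frac{d^2}6\le\frac23\binom d2\le\frac{d^2}{12}+2|H|+7\varepsilon d^2\sqrt{\frac{48|H|}d}.$$
One of the last two terms is therefore at least $d^2/24$. This gives $|H|=\Omega(d^2)$ or $|H|=\Omega(d/\varepsilon^2)$. ∎

### 7.3 Extension to Monotone Losses

Concavity can be dropped if we start from a more accurate coreset.

**Corollary 7.1.** There is a weight vector of size $O(d\varepsilon^{-4}\log^3n\cdot\log(d\log n/\varepsilon))$ that is a $4\varepsilon$-coreset, simultaneously, for every loss $f$ such that $f(z)$ is nondecreasing and $f(z)/z^2$ is nonincreasing on $(0,\infty)$.

*Proof.* Let $w$ be an $\eta$-coreset for $\varphi$ from Theorem 3.4, where $\eta=\varepsilon^2/(9+6\ln n)$. Fix $f$ and $x$ with $Ax\ne0$. Put $\gamma(s)=f(\sqrt s)$, $s_i=\langle a_i,x\rangle^2$, $F=\mathrm{cost}_f(x)$ and $q=1+\varepsilon$. Let $t_j=q^{-j}\max_is_i$ for $j=0,\dots,J$, where $t_J$ is at most every nonzero $s_i$.

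Define $\mu_j(s)=\min(1,s/t_j)$. For $j<J$, let
$$\Delta_j=\gamma(t_j)-\gamma(t_{j+1}),\qquad\psi_j=(q\mu_j-\mu_{j+1})/\varepsilon .$$
The function $\psi_j$ rises linearly from $0$ to $1$ on $[t_{j+1},t_j]$ and is constant on either side. Also let $\Delta_J=\gamma(t_J)$ and $\psi_J=\mu_J$. Then $\hat\gamma=\sum_j\Delta_j\psi_j$ interpolates $\gamma$ linearly at $0,t_J,\dots,t_0$. Since $\gamma(t_j)\le q\gamma(t_{j+1})$, the values $\hat\gamma(s_i)$ and $\gamma(s_i)$ are within a factor $q$ of each other.

The coreset preserves each sum $\sum_i\mu_j(s_i)=\mathrm{cost}_\varphi(x/\sqrt{t_j})$ within $1\pm\eta$. Using $\mu_{j+1}\le q\mu_j$, we obtain
$$\Big|\sum_i(w_i-1)\hat\gamma(s_i)\Big|\le\frac{3\eta}\varepsilon\sum_i\sum_j\Delta_j\mu_j(s_i).$$
For $s=s_i>0$, split the inner sum into three parts:

- The terms with $t_j\le s$ telescope to at most $\gamma(s)$.
- At most $1+2\ln n/\varepsilon$ terms have $s<t_j\le ns$. Each is at most $\varepsilon\gamma(t_j)s/t_j\le\varepsilon\gamma(s)$.
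- The terms with $t_j>ns$ total at most $\gamma(t_0)/n\le F/n$.

The double sum is thus at most $(3+2\ln n)F$, and the error for $\hat\gamma$ is at most $\varepsilon F$. Hence $\mathrm{cost}_f(w,x)$ lies between $q^{-1}(q^{-1}-\varepsilon)F$ and $q(q+\varepsilon)F$, both of which are within $(1\pm4\varepsilon)F$. ∎
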